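# What One Drug Can Reach in a Tissue: Generic Accessibility of Spatially-Coupled RNA Velocity Networks of Identical Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network RNA velocity models couple a gene regulatory network (GRN) inside each cell with a consensus network between cells. A drug supplies one scalar input to the whole tissue, and it has not been known which expression targets this input can meet. We determine the dimension and affine hull of the reachable set for identical cells started at a consensus equilibrium. The result holds for every GRN whose genes lie downstream of the drug, every connected undirected cellular network, every nonzero uptake pattern, and almost every choice of rates and regulatory weights. Although the dynamics are nonlinear, the reachable set has nonempty interior in an explicit affine space. The spliced part of this space can be computed with polynomially many arithmetic operations, without knowing the rates. For Hill coefficient one, a gene attains the almost equitable partition bound on every weighted tissue if and only if it lies on, or downstream of, a feedback loop containing a repression. If all genes do and uptake is random, then the reachable set has full dimension with high probability on large tori and on regular graphs of large girth. The latter include Ramanujan graphs on which the linearized model reaches only a vanishing fraction of the dimensions.

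## 1 Introduction and Problem Formulation

RNA velocity describes the expression of a gene through its unspliced and spliced transcripts, which obey $\dot u=\alpha-\beta u$ and $\dot s=\beta u-\gamma s$ [1]. Hou, Raginsky, Pandey and Milenkovic [2] extended this description in two directions. In their model, transcription is a rational function of the spliced RNA of other genes, and neighboring cells exchange spliced RNA. They posed drug intervention as a minimum-time control problem in which only some cells take up the drug.

That problem has a solution only if its target can be reached. For a single cell, a Lie bracket calculation in [2] shows that a regulatory path from the drug to the target gene is necessary. No sufficient condition is given, and reachability in the tissue is left open. The tissue is the harder case, because its cells share one GRN and receive one control signal.

We study the following system. There are $n$ cells and $n_g$ genes, and $u^g,s^g\in\mathbb R^n$ list the concentrations of gene $g$ across cells. Products, powers and quotients of such vectors are taken coordinatewise. The dynamics are

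$$
\begin{aligned}
\frac{du^g}{dt}&=\alpha^g\,\frac{\kappa+\sum_p W^+_{gp}(s^p)^{m_g}+(z(t)-1)\,W^+_{gq}\,\delta\,(s^q)^{m_g}}{\kappa+\sum_p W^-_{gp}(s^p)^{m_g}}-\beta^gu^g,\\
\frac{ds^g}{dt}&=\beta^gu^g-\gamma^gs^g-cLs^g .
\end{aligned}\tag{1}
$$

Here $\kappa>0$ is fixed, and $L$ is the Laplacian of a connected, undirected, weighted graph. The drug acts on gene $q$. The control $z(t)$ lies in $\mathbb U=[\underline\zeta,\overline\zeta]$ with $0\le\underline\zeta<\overline\zeta$, and $z=1$ means no treatment. The nonzero vector $\delta\in[0,1]^n$ gives the uptake of each cell. We call $(L,\delta)$ a *tissue*.

Write $\mathrm{Act}(g)=\{p:W^+_{gp}>0\}$ and $\mathrm{Rep}(g)=\{p:W^-_{gp}>0\}$. The GRN has an edge $p\to g$ for each $p$ in either set, and the edge is *repressive* if $p\in\mathrm{Rep}(g)$. A gene is *repressed* if $\mathrm{Rep}(g)\ne\emptyset$ and *affine* otherwise. The Hill coefficients $m_g$ are positive integers, with $m_g=1$ for affine genes.

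The model of [2] with identical cells is the case in which all $m_g=1$ and $\mathrm{Act}(g)\cap\mathrm{Rep}(g)=\emptyset$. We allow the two sets to overlap, which also covers leaky Hill functions. The *drug targets* are the genes $g$ with $q\in\mathrm{Act}(g)$, and we assume throughout:

**(H)** Every gene, including $q$, is a drug target or can be reached from one by a directed path.

If $q$ activates itself, as in [2], then (H) excludes only genes that the drug never moves from equilibrium.

The parameter vector $\theta$ consists of the positive numbers $\alpha^g,\beta^g,\gamma^g,c$ and the nonzero entries of $W^\pm$. "Almost every $\theta$" refers to Lebesgue measure, with the wiring and Hill coefficients fixed. A *consensus equilibrium* $x^*=(u^*,s^*)$ is a nonnegative equilibrium for $z=1$ at which all cells agree.

Most of what is known about networks of identical agents concerns obstructions. Symmetries and almost equitable partitions bound the controllable subspace of linear consensus networks [3, 4]. The bound need not be attained, even on paths [5, 6]. Symmetry also obstructs control of nonlinear networks [7, 8].

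The sufficient conditions we know of need independence that a tissue lacks. Structural controllability [9] and its nonlinear counterpart [10] vary the dynamics of each node separately. The theorem of Sontag and Sussmann on recurrent networks [11] requires every node to receive its own distinct combination of inputs. Recent work on nonlinear consensus networks [12] treats the stronger property of differential flatness, for which linear controllability is already necessary.

Our goal is an exact answer for every GRN and every tissue, including those for which the partition bound is not attained. Section 2 determines the dimension and affine hull of the reachable set for almost every $\theta$. Section 3 describes how they depend on repression. Section 4 treats feasibility of the minimum-time problem and random drug uptake, and Section 5 gives an example. Background and all proofs are in the Supplementary Information (SI).

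## 2 Reachable Sets of Spatially-Coupled GRN-Driven RNA Velocity Models

### 2.1 An Invariant Affine Space.

For subspaces $V,V'\subseteq\mathbb R^n$, let $VV'$ be the span of all products of their elements, and let $V^m$ be the $m$-fold product. Let $\mathrm{Alg}(\cdot)$ denote the algebra generated by $\mathbf 1$ and the given subspaces. It consists of all vectors that are equal at any two cells which those subspaces do not distinguish.

For a family $V=(V_g)$ of subspaces and a repressed gene $g$, set

$$
U_g(V):=\mathrm{Alg}\big(V_p:p\in\mathrm{Rep}(g)\big)\Big(\mathbb R\mathbf 1+\sum_{p\in\mathrm{Act}(g)}V_p^{m_g}\Big).
$$

From now on, $(V_g)$ is the smallest family of $L$-invariant subspaces that satisfies three rules:

- **(R0)** $\delta\in V_g$ for every $g$.
- **(R1)** If $g$ is affine, then $V_p\subseteq V_g$ for $p\in\mathrm{Act}(g)$. If $g$ is also a drug target, then $\delta V_q\subseteq V_g$.
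- **(R2)** If $g$ is repressed, then $U_g(V)\subseteq V_g$.

The rules are monotone and do not involve $\theta$. Iterating them produces the family after at most $nn_g$ enlargements, each requiring polynomially many arithmetic operations.

An $L$-invariant subspace containing $\delta$ contains its projection onto $\ker L$, and hence contains $\mathbf 1$. Consequently,

$$
V_p\subseteq V_g\ \text{ for every edge }p\to g,\qquad \delta V_q\subseteq V_g\ \text{ for every drug target }g. \tag{2}
$$

We identify the state space with $\mathbb R^{2n_g}\otimes\mathbb R^n$. The state $e_u^g\otimes\xi$ has $u^g=\xi$ and all other entries zero, and $e_s^g\otimes\xi$ is defined likewise. Let $\pi(u,s)=s$.

Setting $z=1$ and deleting the production terms of the repressed genes turns (1) into an affine system. Let $J_0$ be its matrix, and put

$$
b_0:=\sum_{g\text{ affine}}\frac{\alpha^gW^+_{gq}}{\kappa}\,e_u^g .
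$$

Define $\mathcal W=\mathcal W(\theta)$ as the smallest $J_0$-invariant subspace containing

$$
b_0\otimes\delta V_q\qquad\text{and}\qquad e_u^g\otimes U_g(V)\quad\text{for all repressed }g. \tag{3}
$$

**Lemma 2.1.** *For every $\theta$ and every consensus equilibrium $x^*$, the vector fields of (1) are tangent to $x^*+\mathcal W$. Every state reachable from $x^*$ therefore lies in $x^*+\mathcal W$. Moreover, $\pi(x^*+\mathcal W)\subseteq\bigoplus_gV_g$.*

### 2.2 Generic Accessibility.

Our main result states that, generically, the reachable states satisfy no further equations.

**Theorem 2.2.** *Fix a GRN satisfying (H) and a tissue. For almost every $\theta$, the following hold at every consensus equilibrium $x^*$.*

1. *For every $T>0$, the set of states reachable from $x^*$ in time at most $T$ has nonempty interior in $x^*+\mathcal W$. Bang-bang controls with fewer than $\dim\mathcal W$ switches suffice.*
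2. *$\pi(x^*+\mathcal W)=\bigoplus_gV_g$. Thus the reachable spliced profiles lie in $\bigoplus_gV_g$ and have nonempty interior there.*

The theorem needs no stability of $x^*$ and no bound on the coupling or regulatory weights. Its second part says that the drug moves different genes independently, and that gene $g$ has exactly $\dim V_g$ spatial degrees of freedom. There are countably many unweighted tissues with binary uptake, so one exceptional null set serves for all of them.

Some exceptions are unavoidable, since two genes with identical regulators and parameters remain equal. The conclusion also does not follow from generic decay alone. For example, consider

$$
\dot x_1=-\tau x_1+z,\quad \dot x_2=-\tau x_2+x_1,\quad \dot x_3=-\tau x_3+2x_1x_2,\quad \dot x_4=-\tau x_4+x_2^2 .
$$

Started at the origin, this system stays on the quadric $x_3=\tau x_4+x_2^2$ for every $\tau$.

Curved constraints are excluded in (1) by the poles of the regulation functions. We show that the orbit through a nondegenerate equilibrium is algebraic. We then let the transcription rates of the repressed genes tend to zero. The first variation of the orbit is an algebraic function satisfying a linear differential equation, and such a function cannot produce a simple pole in that equation. The cancellation of these poles yields rule (R2).

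## 3 Repression and Cellular-Network Consensus

Let $\mathcal A$ be the smallest $L$-invariant algebra containing $\mathbf 1$ and $\delta$. It consists of the vectors that are constant on the classes of a certain partition of the cells. We call these classes *colors*.

The colors form the coarsest *almost equitable partition* on whose classes $\delta$ is constant: two cells of one color have the same uptake and the same total edge weight into each other color [4, 6]. Cells of one color remain in consensus under every treatment.

Define the *repression depth* $d(g)$ as the supremum of the number of repressive edges on a directed walk ending at $g$. Thus $d(g)=\infty$ exactly when $g$ lies on, or downstream of, a directed cycle containing a repressive edge.

**Theorem 3.1.** *Assume (H).*

1. *On every tissue, $V_g\subseteq\mathcal A$, with equality if $d(g)\ge n$.*
2. *Suppose that $d(g)=\infty$ for every gene. Then, for almost every $\theta$, the space $x^*+\mathcal W$ equals $\mathbb R^{2n_g}\otimes\mathcal A$. For almost every $\theta$, the reachable set thus has nonempty interior in the whole state space if and only if all cells have different colors.*
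3. *Suppose that all $m_g=1$. For every $\ell\ge2$ there is a tissue with $3\ell$ cells, integer edge weights, binary uptake and pairwise different colors on which*
$$\dim V_g=\min\{3\ell,\ \ell+2d(g)+3\}\qquad\text{for every gene }g.$$

*In particular, when all $m_g=1$, the equality $V_g=\mathcal A$ holds on every tissue if and only if $d(g)=\infty$.*

Part 2 applies to every strongly connected GRN with at least one repressive edge. For these networks the partition condition, which is only necessary in the linear theory, is necessary and sufficient for generic accessibility. Part 3 shows that no finite cascade of repressions can replace feedback: on these tissues, each repression adds exactly two spatial degrees of freedom until the space is exhausted.

## 4 Feasibility of Minimum-Time Intervention

### 4.1 Prescribed Genes and Cells.

The minimum-time problem of [2] prescribes the values $s_j^r(T)$ for genes $r\in\mathbb I$ and cells $j\in\mathbb J$. Call a vector of such values *feasible* if some control attains it from $x^*$.

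**Corollary 4.1.** *Let $\theta$ and $x^*$ be as in Theorem 2.2.*

1. *The feasible vectors lie in $\bigoplus_{r\in\mathbb I}V_r|_{\mathbb J}$ and have nonempty interior there. If $d(r)=\infty$ for all $r\in\mathbb I$, they have nonempty interior in $\mathbb R^{\mathbb I\times\mathbb J}$ if and only if the cells of $\mathbb J$ have different colors.*
2. *Suppose that $\mathcal W$ is the whole state space and $1\in\mathbb U$. Then there is a nonempty open set of states, each of which can be reached exactly from every initial state whose untreated trajectory converges to $x^*$.*

When the space in part 1 is proper, the minimum-time problem is infeasible for almost every target. This can be checked from the two networks and the uptake pattern, before any boundary value problem is solved.

### 4.2 Random Drug Uptake.

In [2], uptake is random, and lattices and expanders are discussed as cellular networks. The next result covers standard examples of both.

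**Theorem 4.2.** *Let the $\delta_i$ be independent Bernoulli variables with a fixed mean $\rho\in(0,1)$. Let $n\to\infty$ along either of the following families of unweighted graphs:*

- *the tori $(\mathbb Z/\nu\mathbb Z)^k$, with $k$ fixed;*
- *connected $k$-regular graphs, with $k\ge3$ fixed and $\mathrm{girth}/\log\log n\to\infty$.*

*With probability tending to one, all cells have different colors. Hence, if (H) holds and every gene has infinite repression depth, then for almost every $\theta$ the reachable set from each consensus equilibrium has nonempty interior in $\mathbb R^{2nn_g}$ with probability tending to one.*

Linearization gives a very different answer. Its controllable subspace lies in $\mathbb R^{2n_g}\otimes\mathrm{span}\{\delta,L\delta,L^2\delta,\dots\}$. Its dimension is therefore at most $2n_g$ times the number of distinct eigenvalues of $L$.

On the three-dimensional torus, this number is at most $\binom{\lfloor\nu/2\rfloor+3}{3}\sim n/48$. On the Lubotzky–Phillips–Sarnak Ramanujan graphs, which have logarithmic girth, it is $O(n^{2/3})$, because their nontrivial eigenvalues have multiplicity of order at least $n^{1/3}$ [13].

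## 5 An Example

Place six cells on a path, and let only cell 2 take up the drug. The eigenvalues of $L$ are simple, with eigenvectors $i\mapsto\cos(\pi k(2i-1)/12)$ for $k=0,\dots,5$. Only the eigenvector with $k=2$ vanishes at cell 2. The smallest $L$-invariant subspace containing $\delta$ is therefore

$$K=\{\xi\in\mathbb R^6:\xi_1+\xi_6=\xi_3+\xi_4\}.$$

This space distinguishes all six cells, so $\mathrm{Alg}(K)=\mathbb R^6$ and all colors differ.

Let gene $q=1$ activate itself and gene 2, and let it repress gene 3. The rules give $V_1=V_2=K$ and $V_3=\mathbb R^6$. No treatment can violate $s^g_1+s^g_6=s^g_3+s^g_4$ for $g=1,2$. For almost every $\theta$, these two equations generate all polynomial relations among the 18 spliced concentrations.

Now let gene 3 also repress gene 1. Every gene then has infinite repression depth, and the reachable set generically has nonempty interior in all of $\mathbb R^{36}$. The linearization still reaches at most 30 dimensions.

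## 6 Conclusion

For identical cells and generic parameters, we determined the dimension and affine hull of the set that one drug can reach from a consensus equilibrium. All equality constraints are linear, and those on spliced RNA follow from three rules on the two networks. Repressive feedback upstream of every gene removes all constraints except consensus within colors.

These are accessibility results. They do not assert that $x^*$ is an interior point of the reachable set, and they give no bound on the size of that set. Full-dimensional accessibility persists under small cell-to-cell changes in the rates, since the rank condition behind it is open. An exact formula for several cell types with different rates remains to be found.

## References

[1] G. La Manno et al. RNA velocity of single cells. *Nature* 560:494–498, 2018.

[2] B. Hou, M. Raginsky, A. Pandey, O. Milenkovic. Spatially-coupled network RNA velocities: a control-theoretic perspective. arXiv:2601.01018, 2026.

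[3] A. Rahmani, M. Ji, M. Mesbahi, M. Egerstedt. Controllability of multi-agent systems from a graph-theoretic perspective. *SIAM J. Control Optim.* 48:162–186, 2009.

[4] S. Zhang, M. Cao, M. K. Camlibel. Upper and lower bounds for controllable subspaces of networks of diffusively coupled agents. *IEEE Trans. Automat. Control* 59:745–750, 2014.

[5] G. Parlangeli, G. Notarstefano. On the reachability and observability of path and cycle graphs. *IEEE Trans. Automat. Control* 57:743–748, 2012.

[6] C. O. Aguilar, B. Gharesifard. Almost equitable partitions and new necessary conditions for network controllability. *Automatica* 80:25–31, 2017.

[7] C. O. Aguilar, B. Gharesifard. Necessary conditions for controllability of nonlinear networked control systems. *Proc. American Control Conference*, 2014.

[8] A. J. Whalen, S. N. Brennan, T. D. Sauer, S. J. Schiff. Observability and controllability of nonlinear networks: the role of symmetry. *Phys. Rev. X* 5:011005, 2015.

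[9] C.-T. Lin. Structural controllability. *IEEE Trans. Automat. Control* 19:201–208, 1974.

[10] M. T. Angulo, A. Aparicio, C. H. Moog. Structural accessibility and structural observability of nonlinear networked systems. *IEEE Trans. Netw. Sci. Eng.* 7:1656–1666, 2020.

[11] E. D. Sontag, H. J. Sussmann. Complete controllability of continuous-time recurrent neural networks. *Systems Control Lett.* 30:177–183, 1997.

[12] D. Zelazo, T. Faulwasser. Differential flatness of nonlinear consensus networks: a graph-theoretic perspective. arXiv:2611.12562, 2026.

[13] G. Davidoff, P. Sarnak, A. Valette. *Elementary Number Theory, Group Theory, and Ramanujan Graphs*. Cambridge University Press, 2003.

[14] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18:398–404, 1966.

[15] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12:43–52, 1974.

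[16] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[17] M. Rosenlicht. Integration in finite terms. *Amer. Math. Monthly* 79:963–972, 1972.

[18] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* 47:124–133, 1988.

---

# Supplementary Information

## A Orbits and algebraic functions

We use four classical facts.

**(F1) Nagano's theorem [14].** Let $\mathfrak g$ be a Lie algebra of real-analytic vector fields. Through each point passes a germ of an analytic submanifold $O$, the local orbit, with $T_xO=\mathfrak g(x)$ for all $x\in O$.

**(F2) Krener's theorem [15].** Suppose that a family of analytic vector fields on a $w$-dimensional manifold generates a Lie algebra of rank $w$ at $x$. Then there are members $X_1,\dots,X_w$ of the family such that $(t_1,\dots,t_w)\mapsto e^{t_wX_w}\cdots e^{t_1X_1}x$ has an invertible differential at some positive times. These times can be required to be arbitrarily small.

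**(F3) Algebraic functions [16, Chapters 2 and 8].** An analytic function $y(x)$ on a connected open set is *algebraic* if $P(x,y(x))=0$ for a nonzero polynomial $P$. It suffices to check this on a nonempty open subset. An analytic solution of a square polynomial system, with invertible Jacobian in the unknowns, has algebraic components. Derivatives of algebraic functions are algebraic. So are restrictions to $\{x_1=0\}$, as one sees by first dividing $P$ by the largest possible power of $x_1$.

**(F4) Puiseux's theorem.** Consider a nonzero polynomial whose coefficients are holomorphic near $t=0$. Each branch of its roots has a convergent expansion $\sum_{k\ge k_0}a_kt^{k/e}$, for some integers $k_0$ and $e\ge1$.

## B Omitted proofs

Write (1) as $\dot x=f(x)+(z-1)G(x)$. Let $s_i\in\mathbb R^{n_g}$ be the spliced state of cell $i$. Let $R_g=N_g/D_g$ be the untreated regulation function of one cell, where

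$$N_g=\kappa+\sum_pW^+_{gp}(s^p)^{m_g},\qquad D_g=\kappa+\sum_pW^-_{gp}(s^p)^{m_g}.$$

The production terms of the repressed genes form the vector field

$$F(x):=\sum_{g\text{ repressed}}e_u^g\otimes\alpha^g\big(R_g(s_i)\big)_{i=1}^n .$$

Finally, write $\langle\xi\rangle=\mathrm{span}\{L^k\xi:k\ge0\}$. This space is spanned by the projections $\xi_\mu$ of $\xi$ onto the eigenspaces $\ker(L-\mu)$.

### B.1 Proof of Lemma 2.1

The space $\{x:u^g,s^g\in V_g\text{ for all }g\}$ is $J_0$-invariant by (R1). It contains $x^*$ and the generators (3). Hence it contains $x^*+\mathcal W$, which proves the last assertion.

Let $x\in x^*+\mathcal W$ be a point at which (1) is defined, and let $g$ be repressed. The vectors $\delta$ and $(1/D_g(s_i))_i$ belong to $\mathrm{Alg}(V_p:p\in\mathrm{Rep}(g))$. Thus the $u^g$-components of $F(x)$ and $G(x)$ lie in $U_g(V)$. The rest of $G(x)$ equals $b_0\otimes\delta s^q$. It follows that $G(x)\in\mathcal W$ and

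$$f(x)=J_0(x-x^*)+F(x)-F(x^*)\in\mathcal W.\qquad\square$$

### B.2 Proof of Theorem 2.2

Let $E(\theta,x^*)$ be the span of the values at $x^*$ of $f$, $G$ and their iterated Lie brackets. It is invariant under $Df(x^*)$, because $[f,X](x^*)=-Df(x^*)X(x^*)$. Lemma 2.1 gives $E\subseteq\mathcal W$. We prove equality at one parameter value and then extend it to almost all values.

**A family of systems.** Choose a reference parameter with all $\alpha^g=1$, with $W^\pm=0$ and $c>0$, such that:

- the numbers $\gamma^g+c\mu$, over all genes $g$ and distinct eigenvalues $\mu$ of $L$, are pairwise different and lie in $(0.9,1)$;
- the numbers $\beta^g$ are pairwise different and lie in $(1,1.1)$.

Let $\Omega$ be a small open box about this point, in which the weights of the prescribed edges may have either sign. The labels "affine" and "repressed" always refer to the prescribed wiring. Let $\Omega_+$ be the part of $\Omega$ where these weights are positive.

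For $\theta\in\Omega$, obtain $\theta_\varepsilon$ by multiplying $\alpha^g$ by $\varepsilon$ for every repressed gene. Let $f_\varepsilon$ and $G_\varepsilon$ be the resulting fields.

At $W^\pm=0$ the Jacobian is invertible and independent of $\varepsilon$. So, for small $\Omega$, the implicit function theorem for one cell gives a consensus equilibrium $x_\varepsilon$ that is analytic in $(\varepsilon,\theta)$ near $[0,1]\times\Omega$. Each $R_g$ is close to one there. Hence $x_\varepsilon$ is positive for $\varepsilon>0$ and nonnegative for $\varepsilon=0$. We have

$$f_\varepsilon(x)=J_0(x-x_0)+\varepsilon F(x),\qquad G_0(x)=b_0\otimes\delta s^q. \tag{4}$$

Also $G_\varepsilon(x_\varepsilon)=b_\varepsilon^*\otimes\delta$, where $b^*_\varepsilon\in\mathbb R^{2n_g}$ is supported on the $u$-coordinates of the drug targets.

The matrix $J_\varepsilon=Df_\varepsilon(x_\varepsilon)$ acts on $\mathbb R^{2n_g}\otimes\ker(L-\mu)$ as $J_{\varepsilon,\mu}\otimes I$. After shrinking $\Omega$, each $J_{\varepsilon,\mu}$ has simple real eigenvalues, two for each gene $g$. One lies in $(-1.1,-1)$, near $-\beta^g$. The other, $\lambda_{g,\mu}$, lies in $(-1,-0.9)$, near $-\gamma^g-c\mu$. The $\lambda_{g,\mu}$ are pairwise different over all $(g,\mu)$.

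Let $S_\varepsilon$ be the sum of the eigenspaces of the $\lambda_{g,\mu}$. At $W^\pm=0$ it is $\{u=0\}$. We may therefore assume that $\pi|_{S_\varepsilon}$ is an isomorphism onto $\mathbb R^{n_g}\otimes\mathbb R^n$, with inverse continuous in $\varepsilon\in[0,1]$.

The matrix $J_0$ retains only those regulatory edges that end in affine genes. Let $H(g)$ consist of $g$ and all genes reachable from it along these edges. The first lemma is a form of structural controllability [9].

**Lemma B.1.** *For almost every $\theta\in\Omega$, the following holds. Let $(\varepsilon,b,H)$ be one of these triples:*

- *(a) $\varepsilon>0$ is sufficiently small, $b=b^*_\varepsilon$, and $H$ is the set of all genes;*
- *(b) $\varepsilon=0$, $b=e_u^g$, and $H=H(g)$;*
- *(c) $\varepsilon=0$, $b=b_0$, and $H$ is the union of $H(g)$ over the affine drug targets.*

*If a $J_\varepsilon$-invariant subspace $Y$ contains $b\otimes\xi$, then $\pi(Y\cap S_\varepsilon)\supseteq\mathbb R^H\otimes\langle\xi\rangle$. If moreover $\xi$ is an eigenvector of $L$, then $Y$ contains $e_u^h\otimes\xi$ and $e_s^h\otimes\xi$ for every $h\in H$.*

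*Proof.* No edge present in $J_\varepsilon$ leaves $H$. The space $C_H=\mathrm{span}\{e_u^h,e_s^h:h\in H\}$ is therefore $J_{\varepsilon,\mu}$-invariant. By continuity from $W^\pm=0$, it is spanned by the $2|H|$ eigenvectors belonging to genes of $H$.

We claim that $b$ generically has a nonzero component along each of these eigenvectors. The components are analytic in $(\varepsilon,\theta)$. For each component it suffices to find one $\theta$ at which it is nonzero, with $\varepsilon=0$ in (b) and (c), and with $\varepsilon=1$ in (a). In case (a), analyticity in $\varepsilon$ then gives nonvanishing for all small $\varepsilon>0$.

Fix $h\in H$. Take a shortest path $g_1\to\dots\to g_k=h$, along the edges present in $J_\varepsilon$, from the set of genes supporting $b$. In case (a) such a path exists by (H). Keep one small positive weight for each edge of the path. In (a) and (c), also keep $W^+_{g_1q}$. Set all other weights to zero.

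In (a) and (c), none of $g_2,\dots,g_k$ is a drug target, since the path is shortest. Thus $b/W^+_{g_1q}$ tends to a positive multiple of $e_u^{g_1}$ as $W^+_{g_1q}\to0$. In all three cases it now suffices to treat $b=e_u^{g_1}$ with only the path weights nonzero.

On the chain $u^{g_1},s^{g_1},\dots,u^h,s^h$, the matrix $J_{\varepsilon,\mu}$ is then bidiagonal with nonzero subdiagonal entries. So $e_u^{g_1}$ is a cyclic vector for this block, and it has a nonzero component along each of its eigenvectors. This proves the claim.

The space $Y$ is invariant under the spectral projections of $J_\varepsilon$. Hence it contains $r_{h,\mu}\otimes\xi_\mu$ for all $h\in H$ and all $\mu$, where $r_{h,\mu}$ is the eigenvector for $\lambda_{h,\mu}$. For fixed $\mu$, the $s$-parts of these $r_{h,\mu}$ are independent and lie in $\mathbb R^H$, so they span it. This gives the first assertion. If $\xi$ is an eigenvector of $L$, the same argument with all $2|H|$ eigenvectors gives $C_H\otimes\xi\subseteq Y$. $\square$

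**The limit of the orbits.** Fix $\theta\in\Omega_+$ and put $E_\varepsilon=E(\theta_\varepsilon,x_\varepsilon)$ for $0<\varepsilon\le1$. Let $r$ be the largest dimension of these spaces. Choose $r$ iterated brackets $X_1,\dots,X_r$ of $f_\varepsilon$ and $G_\varepsilon$, counting $G_\varepsilon$ itself as a bracket, that are independent at $x_\varepsilon$ for one value of $\varepsilon$. By analyticity, they give a basis of $E_\varepsilon$ for all small $\varepsilon>0$.

Their exterior product at $x_\varepsilon$ is analytic near $\varepsilon=0$. Dividing it by its leading power of $\varepsilon$ extends $E_\varepsilon$ to an analytic curve of $r$-dimensional subspaces through $\varepsilon=0$. Put

$$Y:=\lim_{\varepsilon\to0}E_\varepsilon .$$

The space $Y$ is $J_0$-invariant. In general it is larger than the span of the brackets of $f_0$ and $G_0$. Fix a complement $Y'$ of $Y$, and let $P,P'$ be the associated projections onto $Y,Y'$.

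**Lemma B.2.** *There is an analytic, algebraic map $\chi(y,\varepsilon)\in Y'$, defined near $(0,0)\in Y\times\mathbb R$, such that $\chi(y,0)=0$ and both $f_\varepsilon$ and $G_\varepsilon$ are tangent to the graph $\{x_0+y+\chi(y,\varepsilon)\}$.*

*Proof.* We first construct Poincaré's linearizing map. Let $\varphi^t_\varepsilon$ be the flow of $f_\varepsilon$. The matrix $J_0$ is diagonalizable with spectrum in $(-1.1,-0.9)$, so we may use a Hermitian norm in which it is self-adjoint. For complex $(x,\varepsilon)$ near $(x_0,0)$ and $t\ge0$,

$$\|e^{-tJ_\varepsilon}\|\le e^{1.2t},\qquad \|\varphi^t_\varepsilon(x)-x_\varepsilon\|\le e^{-0.8t}\|x-x_\varepsilon\|.$$

The time derivative of $e^{-tJ_\varepsilon}(\varphi_\varepsilon^t(x)-x_\varepsilon)$ is therefore $O(e^{-0.4t}\|x-x_\varepsilon\|^2)$. Hence

$$\Phi_\varepsilon(x):=\lim_{t\to\infty}e^{-tJ_\varepsilon}\big(\varphi^t_\varepsilon(x)-x_\varepsilon\big)$$

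is holomorphic in $(x,\varepsilon)$. It satisfies $D\Phi_\varepsilon(x_\varepsilon)=I$ and $\Phi_0(x)=x-x_0$. By the implicit function theorem, near $x_0$ the set $\Phi_\varepsilon^{-1}(E_\varepsilon)$ is the graph of a jointly analytic map $\chi$, defined on a product of balls, with $\chi(y,0)=0$.

Fix a small $\varepsilon>0$, and let $O_\varepsilon$ be the local orbit through $x_\varepsilon$ given by (F1). If $x\in O_\varepsilon$ is close to $x_\varepsilon$, its forward trajectory stays in $O_\varepsilon$. Its distance from the tangent plane $x_\varepsilon+E_\varepsilon$ is then $O(e^{-1.6t})$. Since $E_\varepsilon$ is $J_\varepsilon$-invariant, $\Phi_\varepsilon(x)\in E_\varepsilon$. The graph and $O_\varepsilon$ have the same dimension, so they agree near $x_\varepsilon$.

Tangency of $f_\varepsilon$ and $G_\varepsilon$ to the graph is an analytic identity in $(y,\varepsilon)$. It holds on an open set of $y$ for each small $\varepsilon>0$, and hence holds identically.

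It remains to show that $\chi$ is algebraic. Let $\Psi(x,\varepsilon)$ be the $Y'$-component of $f_\varepsilon(x)$ in the decomposition of the state space as

$$\mathrm{span}\{X_1(x),\dots,X_r(x)\}\oplus Y'.$$

By Cramer's rule, $\Psi$ is rational in $(x,\varepsilon)$. For small $\varepsilon>0$ it is regular at $(x_\varepsilon,\varepsilon)$. It vanishes on $O_\varepsilon$ near $x_\varepsilon$, because the $X_k$ span the tangent spaces there. After clearing denominators, it therefore vanishes on the whole graph of $\chi$.

Since $f_\varepsilon(x_\varepsilon)=0$, the derivative $D_x\Psi(x_\varepsilon,\varepsilon)$ is $J_\varepsilon$ followed by the projection onto $Y'$ along $E_\varepsilon$. Its kernel is $J_\varepsilon^{-1}E_\varepsilon=E_\varepsilon$, so its restriction to $Y'$ is invertible. Now (F3) shows that $\chi$ is algebraic. $\square$

**Cancellation of poles.** The next lemma uses the pole-order argument from Liouville's theory of integration [17].

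**Lemma B.3.** *If $\pi Y\supseteq\mathbb R^{n_g}\otimes\mathbf 1$, then $F(x)-F(x_0)\in Y$ for every $x\in x_0+Y$ at which $F$ is defined.*

*Proof.* The tangency condition is $D_y\chi\,Pf_\varepsilon=P'f_\varepsilon$. Differentiate it at $\varepsilon=0$, using (4). The algebraic map $\eta=\partial_\varepsilon\chi(\cdot,0)$ satisfies

$$D\eta(y)\,J_0y-B\eta(y)=\phi(y),\qquad B:=P'J_0|_{Y'},\quad \phi(y):=P'F(x_0+y). \tag{5}$$

We must show that $\phi$ is constant. We work on the complexification of $Y$.

For a repressed gene, $m_gD_g-s\cdot\nabla D_g=m_g\kappa\ne0$, so $D_g$ has no repeated factor. By hypothesis, the affine map sending $y$ to the spliced state $s_i$ of $x_0+y$ is onto. Hence $D_g(s_i)$, as a polynomial in $y$, has degree $m_g$ and no repeated factor. Thus $\phi$ has at most simple poles.

Suppose that $\phi$ has a pole along $\{Z=0\}$, with $Z$ irreducible. We have $Z(0)\ne0$, since all denominators are positive at $x_0$. Every trajectory $e^{tJ_0}y$ tends to $0$ as $t\to+\infty$, so the closed nonempty set $\{Z=0\}$ is not invariant. In particular, $Z$ does not divide $\dot Z:=DZ(y)J_0y$.

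Let $\Delta$ be the product of all the $D_g(s_i)$ and of the leading coefficients and discriminants of the minimal polynomials of the components of $\eta$. The map $\eta$ continues analytically along every path in the connected set $\{\Delta\ne0\}$, and (5) persists under continuation.

Choose $y_0\in\{Z=0\}$ at which $\dot Z$, $Z\phi$ and all other irreducible factors of $\Delta$ are nonzero. Put $y(t)=e^{tJ_0}y_0$. For small complex $t\ne0$ we have $\Delta(y(t))\ne0$, and a branch $v(t)=\eta(y(t))$ satisfies

$$v'(t)-Bv(t)=\frac at+O(1),\qquad a\ne0 .$$

By (F4), $v$ has a Puiseux expansion. If its lowest exponent $\omega$ is negative, the left side has a nonzero term of exponent $\omega-1<-1$. Otherwise every exponent on the left exceeds $-1$. Both cases are impossible.

So $\phi$ has no poles and is a polynomial. Each of its summands has numerator degree at most its denominator degree $m_g$. Hence $\phi$ is constant. $\square$

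For almost every $\theta$, the polynomials $D_g$ of the repressed genes are pairwise coprime. Indeed, a common factor of $D_g$ and $D_h$ involves some variable $s^p$. Its leading coefficient in $s^p$ is constant, because that of $D_g$ is. Restricting to the $s^p$-axis then gives a common root of $\kappa+W^-_{gp}t^{m_g}$ and $\kappa+W^-_{hp}t^{m_h}$, which happens only on a null set of parameters. Also $N_g\ne D_g$ for every repressed $g$ and almost every $\theta$.

**Lemma B.4.** *Assume these two generic conditions, and let $V'_p\subseteq\mathbb R^n$ be subspaces containing $\mathbf 1$. The span of the differences of values of $F$ at positive $s\in\bigoplus_pV'_p$ contains $e_u^g\otimes U_g(V')$ for each repressed $g$.*

*Proof.* Put $\mathcal V=\bigoplus_pV'_p$. Suppose that

$$\sum_{g\text{ repressed}}\sum_i\psi_i^gR_g(s_i)$$

is constant on the positive part of $\mathcal V$, and hence constant as a rational function on $\mathcal V$. By duality, it suffices to show that $\psi^g\perp U_g(V')$ for each $g$.

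Partition the cells into the classes $C$ whose indicators $\mathbf 1_C$ span $\mathrm{Alg}(V'_p:p\in\mathrm{Rep}(g))$. On $\mathcal V$, the polynomial $D_g(s_i)$ is the same for all $i\in C$. Call it $D_{g,C}$.

We claim that the $D_{g,C}$ are pairwise coprime. Since $s\mapsto s_i$ is onto, the irreducible factors of $D_{g,C}$ have the form $Z(s_i)$, with $Z$ an irreducible factor of $D_g$. Suppose that $Z(s_i)=Z'(s_j)$ on $\mathcal V$, where $Z'$ divides $D_h$. Restriction to consensus profiles gives $Z=Z'$, so $g=h$.

For $p\in\mathrm{Rep}(g)$ we have $\partial_pZ\not\equiv0$, since otherwise $Z$ would divide the constant leading coefficient of $D_g$ in $s^p$. Differentiate $Z(s_i)=Z(s_j)$ at consensus profiles in a direction $\xi\in V'_p$. This gives $(\xi_i-\xi_j)\partial_pZ\equiv0$. Hence $i$ and $j$ lie in the same class, which proves the claim.

It follows that $D_{g,C}$ divides $Q:=\sum_{i\in C}\psi_i^gN_g(s_i)$. By degree, $Q=aD_{g,C}$ for a constant $a$. On consensus profiles this reads $(\sum_{i\in C}\psi_i^g)N_g=aD_g$. The polynomials $N_g$ and $D_g$ are different and have the same nonzero constant term, so $a=0$.

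Thus $Q=0$. Its constant term gives $\psi^g\perp\mathbf 1_C$. Its terms in $s^p$ give $\psi^g\perp\mathbf 1_C\,\xi^{m_g}$ for all $p\in\mathrm{Act}(g)$ and $\xi\in V'_p$. By polarization, these powers span $(V'_p)^{m_g}$. Hence $\psi^g\perp U_g(V')$. $\square$

**Equality at one parameter value.** The dimension of $\mathcal W(\theta)$ is the rank of a matrix with entries polynomial in $\theta$. It therefore takes its maximal value $w$ almost everywhere. Choose $\theta\in\Omega_+$ at which this maximum is attained and Lemmas B.1 and B.4 apply.

Since $\mathcal W(\theta_\varepsilon)=\mathcal W(\theta)$, Lemma 2.1 gives $E_\varepsilon\subseteq\mathcal W$ for $\varepsilon>0$, and so $Y\subseteq\mathcal W$.

For small $\varepsilon>0$, Lemma B.1(a) gives $\pi(E_\varepsilon\cap S_\varepsilon)\supseteq\mathbb R^{n_g}\otimes\langle\delta\rangle$. The inverse of $\pi|_{S_\varepsilon}$ is continuous, so in the limit

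$$\pi Y\supseteq\mathbb R^{n_g}\otimes\langle\delta\rangle\supseteq\mathbb R^{n_g}\otimes\mathbf 1. \tag{6}$$

In particular, Lemma B.3 applies, and $\pi(x_0+Y)=\pi Y$. Define

$$V'_g:=\{\xi\in\mathbb R^n:\mathbb R^{H(g)}\otimes\langle\xi\rangle\subseteq\pi Y\}.$$

These are $L$-invariant subspaces with $\bigoplus_gV'_g\subseteq\pi(x_0+Y)$. By (6), they contain $\delta$ and $\mathbf 1$. Since $F$ depends only on $s$, Lemmas B.3 and B.4 give

$$e_u^g\otimes U_g(V')\subseteq Y\qquad\text{for every repressed }g. \tag{7}$$

By Lemma B.2, the affine field $G_0$ is tangent to an open part of $x_0+Y$, and hence to all of it. Therefore

$$b_0\otimes\delta V'_q\subseteq Y. \tag{8}$$

We now check that $V'$ satisfies the rules. Rule (R0) was noted above. Rule (R2) follows from (7) and Lemma B.1(b). If $g$ is affine and $p\in\mathrm{Act}(g)$, then $H(g)\subseteq H(p)$, so $V'_p\subseteq V'_g$. The rest of (R1) follows from (8) and Lemma B.1(c).

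By minimality, $V_g\subseteq V'_g$ for all $g$. Then (7) and (8) show that $Y$ contains the generators (3), so $Y=\mathcal W$. Since $\dim E_\varepsilon=\dim Y$, and using Lemma 2.1, we obtain for small $\varepsilon>0$

$$\dim E_\varepsilon=w,\qquad \pi E_\varepsilon=\bigoplus_gV_g. \tag{9}$$

**Almost all parameters.** Pairs consisting of a parameter vector and a consensus equilibrium are parametrized by $\Theta=(s^*,\beta,\gamma,c,W^\pm)$ in a positive orthant. Here $s^*\in\mathbb R^{n_g}$ is the common spliced state, and

$$\alpha^g=\frac{\gamma^gs^{*g}}{R_g(s^*)},\qquad u^{*g}=\frac{\gamma^gs^{*g}}{\beta^g}.$$

The value of each bracket at $x^*$ is rational in $\Theta$. By (9), outside a proper algebraic subset we have $\dim E\ge w$ and $\dim\pi E\ge\sum_g\dim V_g$. There, Lemma 2.1 forces $E=\mathcal W$ and $\pi(x^*+\mathcal W)=\bigoplus_gV_g$.

The map $\Theta\mapsto\theta$ is smooth between spaces of equal dimension, so it sends the exceptional subset to a null set. For $\theta$ outside that null set, both equalities hold at every consensus equilibrium.

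Finally, the two fields $f+(\underline\zeta-1)G$ and $f+(\overline\zeta-1)G$ generate the same Lie algebra as $f$ and $G$. Applying (F2) on $x^*+\mathcal W$ proves part 1. Part 2 follows because surjective affine maps are open. $\square$

### B.3 Proof of Theorem 3.1

*Part 1.* The constant family $\mathcal A$ satisfies the rules, so $V_g\subseteq\mathcal A$. If $V_p\ne\mathcal A$, then $V_p$ is not an algebra, by minimality of $\mathcal A$. A repressive edge $p\to g$ then gives $V_g\supseteq\mathrm{Alg}(V_p)\supsetneq V_p$. By (2), the spaces never shrink along a walk. They must therefore equal $\mathcal A$ after $n$ repressive edges.

*Part 2.* All $V_g$ equal $\mathcal A$, so $U_g(V)=\mathcal A$ for every repressed $g$. Every gene $h$ belongs to $H(g)$ for some repressed $g$: take the last repressed gene on a walk to $h$ that uses a repressive edge.

Apply the last assertion of Lemma B.1, in case (b), to a basis of $\mathcal A$ consisting of eigenvectors of $L$. This gives $\mathcal W=\mathbb R^{2n_g}\otimes\mathcal A$ for some $\theta$. The inclusion $\subseteq$ always holds, and $\dim\mathcal W$ is the rank of a polynomial matrix, so equality holds for almost every $\theta$. This space contains $x^*$, and Theorem 2.2 gives the remaining claim.

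*Part 3.* Take layers $\Lambda_1,\dots,\Lambda_\ell$ of three cells each. Put $\sigma=(1,0,-1)$ and $\tau=(1,-2,1)$. Join cell $a$ of $\Lambda_j$ to cell $b$ of $\Lambda_{j+1}$ with weight $3+\tau_a\sigma_b$. All row and column sums of this weight matrix equal 9, so the degree is constant on each layer. Let $\delta$ equal $(1,1,0)$ on $\Lambda_1$ and zero elsewhere.

For $\xi\in\mathbb R^3$, write $\xi^{(j)}$ for its copy supported on $\Lambda_j$, interpreted as zero if that layer does not exist. The adjacency matrix sends $\xi^{(j)}$ to

$$3(\mathbf 1\cdot\xi)\big(\mathbf 1^{(j-1)}+\mathbf 1^{(j+1)}\big)+(\sigma\cdot\xi)\,\tau^{(j-1)}+(\tau\cdot\xi)\,\sigma^{(j+1)}. \tag{10}$$

Let $B_k$ be the algebra of vectors that are constant on each $\Lambda_j$ with $j\ge k+2$. Put $M_k=B_k+\mathbb R\sigma^{(k+2)}$ and $M_\infty=\mathbb R^{3\ell}$. By (10), each $M_k$ is $L$-invariant. Moreover,

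$$\delta\in B_0,\qquad B_kM_k\subseteq M_k,\qquad \mathrm{Alg}(M_k)=B_{k+1}.$$

Repression depth does not decrease along edges, and a finite depth increases along a repressive edge. Hence the family $(M_{d(g)})$ satisfies the rules, and $V_g\subseteq M_{d(g)}$.

For the reverse inclusion, (H) and (2) show that $\delta V_q\subseteq V_q$ and that $V_q\subseteq V_g$ for all $g$. Using (10), we find the following vectors in $V_q$, in this order.

1. The vector $v=9\delta-L\delta=6\cdot\mathbf 1^{(2)}-\sigma^{(2)}$.
2. The vector $\delta\,(Lv)=-(52,58,0)^{(1)}$. Together with $\delta$, it gives the first two coordinate vectors of $\Lambda_1$.
3. The vectors $\mathbf 1^{(2)}$ and $\sigma^{(2)}$, by applying $L$ to these two coordinate vectors.
4. The vector $\tau^{(1)}$, by applying $L$ to $\sigma^{(2)}$. This gives all vectors supported on $\Lambda_1$.
5. Every $\mathbf 1^{(j)}$, by applying $L$ to $\mathbf 1^{(j-1)}$.

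Thus $M_0\subseteq V_g$ for all $g$. An $L$-invariant space containing $\mathrm{Alg}(M_k)=B_{k+1}$ contains $L\tau^{(k+2)}$, and hence contains $M_{k+1}$. Induction along walks now gives $V_g\supseteq M_{d(g)}$. The same argument gives $\mathcal A\supseteq M_k$ for all $k$, so all colors differ. Finally, $\dim M_k=\min\{3\ell,\ell+2k+3\}$.

If $d(g)$ is finite, choosing $\ell\ge d(g)+2$ gives $V_g\ne\mathcal A$. Together with part 1, this proves the last assertion. $\square$

### B.4 Proof of Corollary 4.1

Part 1 follows by projecting the reachable set onto the prescribed coordinates and using Theorems 2.2 and 3.1. The restriction map $\mathcal A\to\mathbb R^{\mathbb J}$ is onto exactly when the cells of $\mathbb J$ have different colors.

For part 2, (F2) gives a map $\Gamma(t,x)=e^{t_wX_w}\cdots e^{t_1X_1}x$ and positive times $t^*$ for which $D_t\Gamma(t^*,x^*)$ is invertible. By the implicit function theorem, there are neighborhoods of $x^*$ and of $\Gamma(t^*,x^*)$ such that every point of the second can be reached from every point of the first. Starting from any state attracted to $x^*$, apply $z=1$ until the trajectory enters the first neighborhood. $\square$

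### B.5 Proof of Theorem 4.2

Fix cells $i\ne j$. We bound the probability that they have the same color.

*Tori.* If the colors agree, then $(L^a\delta)_i=(L^a\delta)_j$ for all $a\ge0$. Thus $\delta\perp\langle e_i-e_j\rangle$. If this space has dimension $r$, then some fixed $r$ coordinates of $\delta$ are determined by the others. The probability is therefore at most $\bar\rho^{\,r}$, where $\bar\rho=\max(\rho,1-\rho)$. This is Odlyzko's observation [18].

Choose a coordinate in which $i$ and $j$ differ. The characters with frequencies $1,\dots,\lfloor\nu/2\rfloor$ in that coordinate, and zero in the others, have distinct Laplacian eigenvalues. Of any two consecutive ones, at least one distinguishes $i$ from $j$. Hence $r\ge\lfloor\nu/4\rfloor$. The union bound over pairs is $\nu^{2k}\bar\rho^{\lfloor\nu/4\rfloor}$, which tends to zero.

*Regular graphs.* Let $t$ be the largest integer with $4t$ less than the girth. In a regular graph, cells of one color have equally many neighbors of each color, including their own. Matching neighbors recursively shows that, if $i$ and $j$ have the same color, their balls of radius $t$ are isomorphic as rooted trees labeled by $\delta$.

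There is a branch at $i$ whose leaves, at depth $t$, all lie outside the ball at $j$. If $\mathrm{dist}(i,j)>2t$, any branch will do. Otherwise, take a branch that does not begin along a shortest path to $j$. Each of its leaves is joined to $j$ by a nonbacktracking walk through $i$ of length in $(t,3t]$. A second path of length at most $t$ would create a cycle of length at most $4t$.

Condition on all labels except those of these leaves. The ball at $j$ is then fixed, and the chosen branch must be isomorphic to one of its $k$ branches.

Let $a_h$ be the largest probability that a full $(k-1)$-ary tree of height $h$, with fixed inner labels and independent Bernoulli leaf labels, is isomorphic to a prescribed labeled tree. The number of leaves labeled one is binomial, so $a_h\to0$. Matching the subtrees of the root gives

$$a_{h+1}\le(k-1)!\,a_h^{k-1}\le(k-1)!\,a_h^2 .$$

Choose $h_0$ with $(k-1)!\,a_{h_0}\le1/2$. Then $a_h\le2^{-2^{h-h_0}}$ for all $h\ge h_0$. The union bound over pairs is $n^2k\,a_{t-1}$, which tends to zero because $t/\log\log n\to\infty$.

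The statement on reachable sets follows from Theorems 2.2 and 3.1, with one null set of parameters chosen for all unweighted tissues with binary uptake. $\square$
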